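# CHECKER-TYPE COPULAS AND AGGREGATED VARIABLES: A SHORT PROOF OF THE CONVERGENCE RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuberos, Masiello and Maume-Deschamps estimate the distribution function of a sum with known continuous margins from an empirical checkerboard or checkmin copula, built on $n$ independent observations and a grid of step $1/m$. Their main result bounds the uniform error by $O_{\mathbb P}(1/\sqrt n)+O(1/m)$ when the copula gives mass $O(\delta)$ to the $\delta$-neighborhoods of the level boundaries. We read this condition as uniform in the level, and show that the result fails otherwise. We give a short proof of the rate by enclosing the estimator between the empirical distribution functions of two scalar i.i.d. samples. The proof is self-contained, is uniform in $m$, and applies under the same condition to any measurable aggregation function.

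*Key words and phrases.* risk aggregation, checkerboard copula, checkmin copula, ranks, Kolmogorov distance.

## 1. Introduction

Let $\mathbf X=(X_1,\dots,X_d)$ be a vector of risks and let $\Psi:\mathbb R^d\to\mathbb R$ be a Borel aggregation function, typically the sum. The Value at Risk of the aggregate is a quantile of $F_\Psi(t)=\mathbb P(\Psi(\mathbf X)\le t)$. Suppose that the marginal distribution functions $F_1,\dots,F_d$ are continuous and known, while the copula $C$ is accessible only through $n$ independent copies of $\mathbf X$.

For this situation, Cuberos, Masiello and Maume-Deschamps [4] apply the checkerboard and checkmin approximations ([9, 12]) to the empirical copula ([5]). They obtain an estimator $\widehat C^o_m$ of $C$ and, from it, an estimator $F^o_m$ of $F_\Psi$. Their main result ([4, Proposition 2.4]) states that, for the sum and under a regularity condition (Assumption 2.1 below),

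$$\sup_{t\in\mathbb R}|F^o_m(t)-F_\Psi(t)|=O_{\mathbb P}\Big(\frac1{\sqrt n}\Big)+O\Big(\frac1m\Big).\tag{1.1}$$

The argument in [4] uses the Donsker property of rectangles and adds up the errors over the $m^d$ cells. That summation is not uniform in $m$ (see Remark 2). The closest earlier result is due to Mainik [10, Theorem 4.2], who derives the rate $1/\sqrt n$ for the related Iman–Conover estimator from empirical process theory. He allows estimated margins, but also requires a copula density with controlled growth near the faces of the cube. As he explains, ranks deform the level sets at random, and the class of possible deformed sets is too large to be Donsker, although the undeformed sets form a Vapnik–Chervonenkis class. In extreme value theory, such random sets are handled by framing them between deterministic ones ([7]). Finite-sample bounds are obtained in this way in [3], using a Vapnik–Chervonenkis concentration inequality.

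In this paper, we borrow the framing idea of [7, 3] and apply it to the aggregation function. Each observation yields two numbers: the infimum and the supremum of the aggregate over a small ball around it. These form two scalar i.i.d. samples whose empirical distribution functions enclose $F^o_m$ with high probability. The only probabilistic input needed for (1.1) is then the $1/\sqrt n$ bound for an ordinary empirical distribution function on the line. There is no sum over cells, no Donsker or Vapnik–Chervonenkis theory, and no preliminary bound on the error of $\widehat C^o_m$.

Section 2 contains the definitions and the proofs. Propositions 2.1 to 2.4 carry the same numbers as their counterparts in [4]. The main one, Proposition 2.4, does not use the other three, which are included for completeness. Section 3 shows that the uniformity in the regularity condition cannot be dropped, and Section 4 concludes. The classical bound on empirical distribution functions is proved in Appendix A.

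## 2. Checker-type approximations

The vector $\mathbf U=(F_1(X_1),\dots,F_d(X_d))$ has distribution function $C$. Its law $\mu$ is carried by the open cube $\mathbb I=(0,1)^d$. Almost surely $X_j=F_j^{\leftarrow}(U_j)$, where $F_j^\leftarrow(u)=\inf\{x:F_j(x)\ge u\}$. Inequalities between vectors are coordinatewise, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is the supremum norm of a function.

### 2.1. Checkerboard and checkmin copulas

Divide $(0,1]^d$ into the cells $I_{i,m}=\prod_{j=1}^d\big(\frac{i_j-1}m,\frac{i_j}m\big]$, $i\in\{1,\dots,m\}^d$, and let $\mathcal G_m=\{0,\frac1m,\dots,1\}^d$ be the grid.

**Definition 1.** Let $V$ be a random point of $\mathbb I$, independent of $\mathbf X$ and of the observations. Its coordinates are uniform, and are either independent (checkerboard case) or all equal (checkmin case). For $u\in(0,1]^d$, put

$$Z_m(u)=\Big(\frac{\lceil mu_j\rceil-1+V_j}{m}\Big)_{1\le j\le d}.$$

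The checkerboard, respectively checkmin, approximation $C^o_m$ is the distribution function of $Z_m(\mathbf U)$.

Each $\lceil mU_j\rceil$ is uniform on $\{1,\dots,m\}$, so $C^o_m$ is a copula. The point $Z_m(u)$ lies in the interior of the cell containing $u$. Therefore

$$|Z_m(u)-u|<\frac{\sqrt d}m,\qquad\text{and}\qquad Z_m(u)\le g\iff u\le g\quad\text{for } g\in\mathcal G_m.\tag{2.1}$$

**Proposition 2.1.** *Every copula $C'$ satisfies*

$$\|C'-C\|_\infty\le\max_{g\in\mathcal G_m}|C'(g)-C(g)|+\frac d{2m}.$$

*In particular, $\|C^o_m-C\|_\infty\le d/(2m)$.*

*Proof.* When one coordinate increases by $h$, both copulas increase by an amount in $[0,h]$, so their difference changes by at most $h$. From any point of the cube, the grid is reached by moving each coordinate by at most $1/(2m)$. Finally, $C^o_m=C$ on $\mathcal G_m$ by (2.1). □

### 2.2. Empirical versions

Let $\mathbf X^1,\dots,\mathbf X^n$ be independent copies of $\mathbf X$, and let $\mathbf U^1,\dots,\mathbf U^n$ be the corresponding copies of $\mathbf U$. Write $G_n$ for the empirical distribution function of the $\mathbf U^k$ and $G_{n,j}$ for its margins. Let $R^k_j$ be the rank of $X^k_j$ among $X^1_j,\dots,X^n_j$, and let $R^k=(R^k_1,\dots,R^k_d)$. Almost surely there are no ties, and

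$$R^k_j/n=G_{n,j}(U^k_j).\tag{2.2}$$

**Definition 2.** Put $Z^k=Z_m(R^k/n)$. The empirical checkerboard, respectively checkmin, copula is

$$\widehat C^o_m(x)=\frac1n\sum_{k=1}^n\mathbb P_V(Z^k\le x),$$

where $\mathbb P_V$ denotes probability over $V$, the sample being fixed.

This is the estimator of [4, Definition 3]. Each cell receives the proportion of rank points that it contains, spread uniformly over the cell or over its diagonal.

**Proposition 2.2.** *$\widehat C^o_m$ is a copula exactly when $m$ divides $n$.*

*Proof.* In each coordinate, the ranks are a permutation of $1,\dots,n$. If $m$ divides $n$, then $\lceil mR^k_j/n\rceil$ takes each value in $\{1,\dots,m\}$ equally often, so the margins are uniform. Otherwise each margin gives $(0,1/m]$ the mass $\lfloor n/m\rfloor/n\ne1/m$. □

**Proposition 2.3.** *If $m$ divides $n$, then*

$$\|\widehat C^o_m-C\|_\infty\le(d+1)D_n+\frac d{2m},\qquad\text{where } D_n=\|G_n-C\|_\infty=O_{\mathbb P}\Big(\frac1{\sqrt n}\Big).$$

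*Proof.* Regard $G_n$ and $C$ as distribution functions on $\mathbb R^d$, and let $e=(1,\dots,1)$. For $g\in\mathcal G_m$, (2.1) shows that $\widehat C^o_m(g)$ is the proportion of indices $k$ with $R^k/n\le g$. By (2.2), $|R^k_j/n-U^k_j|\le D_n$, so

$$G_n(g-D_ne)\le\widehat C^o_m(g)\le G_n(g+D_ne).$$

Both bounds are within $D_n+dD_n$ of $C(g)$. The inequality now follows from Propositions 2.1 and 2.2, and the order of $D_n$ from Lemma A.1. □

Reducing to the empirical copula on the grid is a standard step; compare [2, Section 3.1] for the bivariate checkerboard copula.

### 2.3. Estimation of the aggregated law

For $u\in\mathbb I$, let $\varphi(u)=\Psi(F_1^\leftarrow(u_1),\dots,F_d^\leftarrow(u_d))$. The estimator $F^o_m$ is obtained from $F_\Psi$ by substituting $\widehat C^o_m$ for $C$:

$$F_\Psi(t)=\mathbb P(\varphi(\mathbf U)\le t),\qquad F^o_m(t)=\frac1n\sum_{k=1}^n\mathbb P_V(\varphi(Z^k)\le t).$$

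Let $B_t=\{u\in\mathbb I:\varphi(u)\le t\}$, and let $\partial B_t$ be its boundary in $\mathbb I$. Write $\mathcal U_\delta(B_t)$ for the set of points of $\mathbb I$ at distance less than $\delta$ from $\partial B_t$.

**Assumption 2.1.** There is a constant $K$ such that $\mu(\mathcal U_\delta(B_t))\le K\delta$ for all $t\in\mathbb R$ and $\delta>0$.

In [4], this is written $\mu(\mathcal U_\delta(B_t))=O(\delta)$, with a reference to [10], where the uniformity in $t$ is explicit (condition (15) of the arXiv version). A bound for $\delta\le\delta_0$ extends to all $\delta$ on taking $K\ge1/\delta_0$. Working in the open cube can only shrink the neighborhoods, so it adds no restriction.

We need one classical fact. Let $H_n$ be the empirical distribution function of $n$ independent copies of a variable $Y$ with values in $[-\infty,\infty]$, and let $H(t)=\mathbb P(Y\le t)$ for $t\in\mathbb R$. Then, with an absolute constant $c_1$,

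$$\mathbb P(\|H_n-H\|_\infty>\varepsilon)\le\frac{c_1}{\varepsilon\sqrt n}\qquad\text{for all }\varepsilon>0.\tag{2.3}$$

This is proved in Appendix A.

**Proposition 2.4** (main result). *Under Assumption 2.1, for all $n,m\ge1$ and $\varepsilon>0$,*

$$\mathbb P\Big(\|F^o_m-F_\Psi\|_\infty>\varepsilon+K\sqrt d\,\Big(\varepsilon+\frac1m\Big)\Big)\le\frac{(d+2)\,c_1}{\varepsilon\sqrt n}.\tag{2.4}$$

*In particular, (1.1) holds, uniformly in $m$.*

*Proof.* Put $\delta=\sqrt d\,(\varepsilon+1/m)$. For $u\in\mathbb I$, let $\varphi^-(u)$ and $\varphi^+(u)$ be the infimum and the supremum of $\varphi$ over the ball $\{v\in\mathbb I:|v-u|<\delta\}$. These functions are measurable, since the sets $\{\varphi^-<s\}$ and $\{\varphi^+>s\}$ are open. Define

$$H^\pm(t)=\mathbb P(\varphi^\pm(\mathbf U)\le t),\qquad H^\pm_n(t)=\frac1n\sum_{k=1}^n\mathbf 1\{\varphi^\pm(\mathbf U^k)\le t\}.$$

If $\varphi^-(u)<s<\varphi^+(u)$, the ball around $u$ meets both $B_s$ and its complement. Being convex, it meets $\partial B_s$. Hence $\mu(\varphi^-<s<\varphi^+)\le K\delta$, and letting $s\downarrow t$ gives $\mu(\varphi^-\le t<\varphi^+)\le K\delta$. Since $\varphi^-\le\varphi\le\varphi^+$, we have

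$$H^+\le F_\Psi\le H^-\le H^++K\delta.\tag{2.5}$$

The radius $\delta$ is deterministic, so $G_{n,1},\dots,G_{n,d},H^+_n,H^-_n$ are the empirical distribution functions of $d+2$ scalar i.i.d. samples. By (2.3) and the union bound, each is uniformly within $\varepsilon$ of its true distribution function, except on an event whose probability is at most the right side of (2.4).

Outside that event, (2.1) and (2.2) give, for every $k$ and every value of $V$,

$$|Z^k-\mathbf U^k|\le|Z^k-R^k/n|+|R^k/n-\mathbf U^k|<\frac{\sqrt d}m+\sqrt d\,\varepsilon=\delta.$$

Thus $\varphi^-(\mathbf U^k)\le\varphi(Z^k)\le\varphi^+(\mathbf U^k)$. Averaging the corresponding indicators over $k$ and $V$ yields

$$H^+-\varepsilon\le H^+_n\le F^o_m\le H^-_n\le H^-+\varepsilon.$$

Together with (2.5), this gives $\|F^o_m-F_\Psi\|_\infty\le\varepsilon+K\delta$, which proves (2.4).

Finally, take $\varepsilon=x/\sqrt n$. For every $x>0$, the error is at most $(1+K\sqrt d)\,x/\sqrt n+K\sqrt d/m$ with probability at least $1-(d+2)c_1/x$. This is (1.1). □

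**Remark 1.** The Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant ([6, 11]) states that (2.3) holds with $2e^{-2n\varepsilon^2}$ on the right. The same proof then gives (2.4) with $2(d+2)e^{-2n\varepsilon^2}$ on the right. Bounds for quantiles follow directly: if $\|F^o_m-F_\Psi\|_\infty\le\eta$ and $\eta<p<1-\eta$, then

$$F_\Psi^\leftarrow(p-\eta)\le(F^o_m)^\leftarrow(p)\le F_\Psi^\leftarrow(p+\eta).$$

**Remark 2.** Let $\widehat\mu$ be the empirical law of the points $R^k/n$, and let $\lambda$ be Lebesgue measure. The proof in [4] relies on the sum

$$\sum_i|\widehat\mu(I_{i,m})-\mu(I_{i,m})|\;m^d\lambda(I_{i,m}\cap B_t)$$

being $O_{\mathbb P}(1/\sqrt n)$. This is true for fixed $m$. For the independence copula with $d\ge2$ and $m=n$, however, only $n$ of the $n^d$ cells are occupied, and the sum tends to $2(1-n^{1-d})$ as $t\to\infty$. Proposition 2.4 shows that the announced rate nevertheless holds when $m$ grows with $n$.

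## 3. Uniformity in the regularity condition

The notation of [4] could be read as allowing $K$ to depend on $t$. Under that reading, (1.1) would be false.

**Proposition 3.1.** *Let $d=2$, let the margins be uniform on $(0,1)$, and let $\Psi$ be the sum. There is an absolutely continuous copula such that $\mu(\mathcal U_\delta(B_t))=O(\delta)$ for each fixed $t$, while almost surely*

$$\|F^o_m-F_\Psi\|_\infty\ge\tfrac14(4n)^{-1/3}\qquad\text{for } m=n=8^k/4,\quad k\ge1.$$

*Proof.* For each $k\ge1$, cut the block $[2^{-k},2^{1-k}]^2$ into squares of side $16^{-k}$. Spread a mass $16^{-k}$ uniformly on each of the $8^k$ squares along its antidiagonal. The resulting measure $\mu$ has uniform margins.

The $k$th block contributes to the law of $S=U_1+U_2$ a bounded density of total mass $2^{-k}$, supported on

$$J_k=[\,3\cdot2^{-k}-16^{-k},\ 3\cdot2^{-k}+16^{-k}\,].$$

These intervals accumulate only at $0$, so $S$ has a bounded density near each $t>0$. For such $t$,

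$$\mu(\mathcal U_\delta(B_t))\le\mathbb P(|S-t|\le\sqrt2\,\delta)=O(\delta).$$

For $t\le0$, the set $B_t$ is empty. Counting the sides of the unit square as part of the boundary would add at most $4\delta$.

The law with distribution function $F^o_m$ is a mixture of translates of the law of $(V_1+V_2)/m$. Its density is therefore at most $m$, in both the checkerboard and the checkmin case. For $m=n=8^k/4$, it gives $J_k$ a mass of at most $2m\cdot16^{-k}=2^{-k}/2$, whereas $\mathbb P(S\in J_k)\ge2^{-k}$. At one endpoint of $J_k$, the two distribution functions must then differ by at least $2^{-k}/4=\frac14(4n)^{-1/3}$. □

## 4. Conclusion

Under Assumption 2.1, the rate (1.1) follows from two facts. With high probability, ranking the observations and resampling within cells moves every point by at most a distance of order $1/\sqrt n+1/m$. The extreme effects of such moves on the aggregate are described by two scalar i.i.d. samples. The law of $V$ plays no part in the proof of Proposition 2.4, which is why one argument covers both the checkerboard and the checkmin copula.

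Two questions are left untouched:

- the choice of $m$ and of the filling of the cells, since the bound has the same order for all $m\ge\sqrt n$ and for both fillings;
- the limit law of $\sqrt n\,(F^o_m-F_\Psi)$, which the enclosure is too coarse to identify.

## Appendix A. Empirical distribution functions

The following bound is classical ([6, 8]). So is the method, which combines a Rademacher–Menshov dyadic decomposition with fourth moments on boxes (compare [1]). Proposition 2.4 uses only the case $r=1$.

**Lemma A.1.** *Let $W^1,\dots,W^n$ be i.i.d. in $(0,1]^r$ with uniform margins. Let $G$ be their distribution function and $G_n$ its empirical version. Then $\mathbb E\|G_n-G\|_\infty\le c_r/\sqrt n$, where $c_r$ depends only on $r$.*

*Proof.* For a box $A$, put $p_A=\mathbb P(W^1\in A)$ and $\alpha(A)=n^{-1/2}\sum_k(\mathbf 1_A(W^k)-p_A)$. Expanding the fourth power gives

$$\mathbb E\,\alpha(A)^4\le p_A\Big(\frac1n+3p_A\Big).$$

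Let $L=\lfloor\log_2n\rfloor$. For $\ell\in\{0,\dots,L\}^r$, partition $(0,1]^r$ into half-open dyadic boxes with sides $2^{-\ell_1},\dots,2^{-\ell_r}$, and let $M_\ell$ be the maximum of $|\alpha(A)|$ over these boxes. Write $\ell^*=\max_j\ell_j$. The margins are uniform, so $p_A\le2^{-\ell^*}$ for each of these boxes. Also $1/n\le2^{-\ell^*}$. Summing the fourth moments over the partition gives $\mathbb EM_\ell^4\le4\cdot2^{-\ell^*}$, and so $\mathbb EM_\ell\le\sqrt2\cdot2^{-\ell^*/4}$.

Let $g$ be a point of the grid of step $2^{-L}$. By binary expansion, each $(0,g_j]$ is a disjoint union of dyadic intervals of distinct lengths, all at least $2^{-L}$. Hence $\prod_j(0,g_j]$ is a disjoint union of boxes, at most one from each partition, and

$$\sqrt n\,|G_n(g)-G(g)|\le\sum_\ell M_\ell.$$

Every point of the cube lies between two grid points at which the values of $G$ differ by at most $r2^{-L}\le2r/n$. By monotonicity of $G_n$ and $G$,

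$$\sqrt n\;\mathbb E\|G_n-G\|_\infty\le2r+\sum_\ell\mathbb EM_\ell\le2r+\sqrt2\sum_{s=0}^\infty(s+1)^r2^{-s/4}=:c_r<\infty.\qquad\square$$

*Proof of (2.3).* Take $r=1$ and put $Y^k=\inf\{t\in\mathbb R:H(t)\ge W^k\}$, with $\inf\emptyset=+\infty$. Then $Y^k\le t$ if and only if $W^k\le H(t)$. The $Y^k$ are therefore independent copies of $Y$, with empirical distribution function $H_n=G_n\circ H$. Thus $\|H_n-H\|_\infty\le\|G_n-G\|_\infty$, and (2.3) follows from Lemma A.1 and Markov's inequality. □
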